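# A law of large numbers for weighted-mean trimmed regions by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the strong law of large numbers of Dyckerhoff and Mosler for weighted-mean trimmed regions. The assumptions are theirs: the observations are independent copies of a random vector with finite first moment, and the convex weight generating functions converge pointwise and have uniformly bounded derivatives. The observations are rounded to a finite set, after which the regions depend on finitely many relative frequencies only. This yields almost sure Hausdorff convergence directly from the scalar strong law. No limit theorem for L-statistics, empirical measures, quantiles or convex functions is needed, and the existence of the population region is obtained along the way.

**Keywords:** Central regions, weighted-mean trimming, support function, Hausdorff metric, law of large numbers.

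## 1 Introduction

A cloud of points in $\mathbb{R}^d$ can be summarized by a family of central regions. Such a family $\mathrm{D}_\alpha(x_1,\dots,x_n)$, with $\alpha$ in an interval $I$, is asked to have three properties.

- **T1** (Convex body) Every region is nonempty, compact and convex.
- **T2** (Nested) The regions shrink as $\alpha$ grows.
- **T3** (Affine equivariant) Applying an affine map to the data applies the same map to the regions.

Dyckerhoff and Mosler (2011) construct central regions from weighted means of ordered projections of the data. Their class contains the zonoid regions of Koshevoy and Mosler (1997) and the expected convex hull regions of Cascos (2007). Their main limit theorem says that the sample regions converge almost surely to a population region, provided the first moment is finite and the weight generating functions converge with uniformly bounded derivatives.

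The original proof rests on three other results. Van Zwet's (1980) strong law for L-statistics gives convergence in each direction. A theorem on convex functions (Rockafellar, 1970, Theorem 10.8) makes the convergence uniform over directions. The existence of the population region is taken from a companion paper, Dyckerhoff and Mosler (2012), which also proves continuity of the regions under weak convergence and uniform integrability.

Other routes are available from the literature on L-statistics and risk measures; see, e.g., Shapiro (2013) and Zähle (2013). The shortest ones known to us are the following two.

- Delbaen (2021) treats a fixed univariate functional. He passes from weak convergence of the empirical distributions to almost everywhere convergence of their quantiles, and then, by Scheffé's lemma, to convergence in norm. For the present theorem, further steps are needed for weights that vary with $n$ and for uniformity over directions.
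- One may combine Lipschitz continuity in the Wasserstein distance (Pichler, 2013; see also Kania, 2026) with the theorem that empirical measures converge in this distance. That theorem then carries the main burden, and the varying weights again need a separate estimate.

This paper shows that the intermediate limit theorems can all be omitted. We round the observations to a finite set. Rounding changes a region by at most a constant times the mean rounding error. After rounding, the sample and the population have their mass in the same finite set, so that in every direction *one ordering serves for both*. A summation by parts then deals with the sampling error, the varying weights and the uniformity over directions in a single step.

The ingredients are classical. Approximation by finitely valued random elements is the usual way to prove Mourier's (1953) strong law in Banach spaces, and it is also a way to prove Wasserstein convergence of empirical measures. Proposition 1 below is a known Lipschitz estimate; see the papers of Pichler, Delbaen and Kania, and Molchanov and Turin (2021, Theorem 3.1) for the corresponding continuity of regions. We prove it by the device of Crandall and Tartar (1980). Our contribution is the simplification gained by applying the rounding to the regions themselves.

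Overview of the paper: Section 2 defines the regions and, to keep the paper self-contained, verifies **T1** to **T3**. Section 3 contains two estimates, from which the law of large numbers is deduced in Section 4. Section 5 concludes. Theorems 1 and 2 correspond to the theorems with these numbers in Dyckerhoff and Mosler (2011).

Some notation: We write $p'x$ for the inner product, $\|x\|$ for the Euclidean norm, and $\|h\|_S=\sup_{\|p\|=1}|h(p)|$. "Increasing" is meant in the weak sense. A convex body $K$ has the support function $h_K(p)=\max_{x\in K}p'x$. We use the following standard facts (Schneider, 2014, Sections 1.7 and 1.8). The support functions of convex bodies are exactly the finite sublinear functions on $\mathbb{R}^d$. The inclusion $K\subset K'$ is equivalent to $h_K\le h_{K'}$. The Hausdorff distance is
$$\delta_H(K,K')=\|h_K-h_{K'}\|_S .$$

## 2 Weighted-mean regions

Consider data $x_1,\dots,x_n\in\mathbb{R}^d$ and nonnegative weights $w_{1,\alpha},\dots,w_{n,\alpha}$ with sum one. For $p\in\mathbb{R}^d$, let $\pi_p$ be a permutation that sorts the numbers $p'x_i$ increasingly, and put
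$$h_\alpha(p)=\sum_{j=1}^n w_{j,\alpha}\,p'x_{\pi_p(j)} . \tag{1}$$
We shall use summation by parts in the form
$$\sum_{j=1}^m a_j(b_j-b_{j-1})=a_m-\sum_{j=1}^{m-1}b_j\,(a_{j+1}-a_j)\qquad\text{if } b_0=0,\ b_m=1 . \tag{2}$$

**Theorem 1** (Central regions). *If the weights increase in $j$, then (1) is the support function of*
$$\mathrm{D}_\alpha(x_1,\dots,x_n)=\operatorname{conv}\Big\{\sum_{j=1}^n w_{j,\alpha}x_{\sigma(j)}\;\Big|\;\sigma\text{ a permutation of }\{1,\dots,n\}\Big\},$$
*and these sets satisfy **T1** and **T3**. If, in addition, each partial sum $w_{1,\alpha}+\dots+w_{j,\alpha}$ increases in $\alpha$, they satisfy **T2**.*

**Proof:** We condense the argument of Dyckerhoff and Mosler. The sum $\sum_j w_{j,\alpha}\,p'x_{\sigma(j)}$ is largest for $\sigma=\pi_p$, since exchanging two projections that are out of order does not decrease it. Hence (1) is the support function of the stated polytope, and **T1** holds. Affine maps commute with weighted means and with convex hulls, which gives **T3**. Finally, apply (2) with $a_j=p'x_{\pi_p(j)}$ and with the partial sums as $b_j$. As $a_{j+1}-a_j\ge0$, the value $h_\alpha(p)$ decreases in $\alpha$. This is **T2**. □

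From now on $\alpha$ is fixed and dropped from the notation.

**Definition 1** (Weight generating function). *A* weight generating function *is an increasing, absolutely continuous function $r:[0,1]\to[0,1]$ with $r(0)=0$ and $r(1)=1$. It has* slope at most $L$ *if $r'\le L$ almost everywhere or, equivalently, if it is Lipschitz with constant $L$.*

If $r$ is convex, the weights $w_j=r(j/n)-r((j-1)/n)$ increase in $j$. We denote the resulting region by $\mathrm{D}_r(x_1,\dots,x_n)$.

For a real random variable $\xi$ let $Q_\xi(t)=\inf\{u\mid P(\xi\le u)\ge t\}$, $0<t<1$. Clearly $\xi\le\eta$ implies $Q_\xi\le Q_\eta$. Under Lebesgue measure $Q_\xi$ has the distribution of $\xi$. So, if $\xi$ is integrable, then $Q_\xi$ is integrable and $\int_0^1Q_\xi(t)\,dt=E\xi$. For an integrable random vector $Y$ and a weight generating function $r$ of bounded slope, we may therefore define
$$h_{r,Y}(p)=\int_0^1Q_{p'Y}(t)\,dr(t)=\int_0^1Q_{p'Y}(t)\,r'(t)\,dt,\qquad p\in\mathbb{R}^d .$$
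This function is finite and positively homogeneous.

For finitely valued variables the integral is a sum. Let the events $A_1,\dots,A_m$ partition the probability space, and let $p'Y=a_j$ on $A_j$, where $a_1\le\dots\le a_m$. Ties and events of probability zero are allowed. With $c_0=0$ and $c_j=P(A_1\cup\dots\cup A_j)$, we have $Q_{p'Y}(t)=a_j$ for $c_{j-1}<t<c_j$. Hence, by (2),
$$h_{r,Y}(p)=\sum_{j=1}^m a_j\big(r(c_j)-r(c_{j-1})\big)=a_m-\sum_{j=1}^{m-1}r(c_j)\,(a_{j+1}-a_j). \tag{3}$$

In particular, let $Y=x_J$, with $J$ uniformly distributed on $\{1,\dots,n\}$. Taking $A_j=\{J=\pi_p(j)\}$ turns the first sum in (3) into (1). Thus, for convex $r$,
$$h_{r,x_J}\ \text{ is the support function of }\ \mathrm{D}_r(x_1,\dots,x_n). \tag{4}$$

## 3 Two stability estimates

The first estimate allows the points to move. The second keeps the points fixed and allows their probabilities and the weights to change.

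**Proposition 1** (Moving the points). *Let $Y$ and $Z$ be integrable random vectors on the same probability space, and let $r$ be a weight generating function of slope at most $L$. Then*
$$\|h_{r,Y}-h_{r,Z}\|_S\le L\,E\|Y-Z\| .$$

**Proof:** For a unit vector $p$ put $\xi=p'Y$, $\eta=p'Z$ and $\zeta=\max(\xi,\eta)$. Since $Q_\zeta$ dominates both $Q_\xi$ and $Q_\eta$, and $0\le r'\le L$,
$$\int_0^1(Q_\xi-Q_\eta)\,r'\,dt\le L\int_0^1(Q_\zeta-Q_\eta)\,dt=L\,E(\zeta-\eta)\le L\,E\|Y-Z\| .$$
Now interchange $Y$ and $Z$. □

**Proposition 2** (Changing the masses). *Let $Y$ and $Z$ take their values in the same finite set $F\subset\mathbb{R}^d$, and let $r$ and $s$ be weight generating functions of bounded slope. Then*
$$\|h_{r,Y}-h_{s,Z}\|_S\le\operatorname{diam}(F)\,\max_{B\subset F}\big|r(P(Y\in B))-s(P(Z\in B))\big| .$$
*Here $Y$ and $Z$ may be defined on different probability spaces.*

**Proof:** For a unit vector $p$, number the points $y_1,\dots,y_m$ of $F$ so that $a_j=p'y_j$ increases in $j$. Put $B_j=\{y_1,\dots,y_j\}$. Formula (3) applies to $Y$ and to $Z$ with the same numbers $a_j$, so
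$$h_{r,Y}(p)-h_{s,Z}(p)=\sum_{j=1}^{m-1}\big[s(P(Z\in B_j))-r(P(Y\in B_j))\big]\,(a_{j+1}-a_j).$$
The increments $a_{j+1}-a_j$ are nonnegative, and their sum is $a_m-a_1\le\operatorname{diam}(F)$. □

## 4 Law of large numbers

The only limit theorem of probability that we use is Kolmogorov's: the arithmetic means of independent, identically distributed, integrable real random variables converge almost surely to their expectation.

**Theorem 2** (Strong law of large numbers). *Let $X_1,X_2,\dots$ be independent copies of a random vector $X$ in $\mathbb{R}^d$ with $E\|X\|<\infty$. Let $r_1,r_2,\dots$ be convex weight generating functions such that*
$$L=\sup_n\|r_n'\|_\infty<\infty\qquad\text{and}\qquad r_n(t)\to r(t)\quad\text{for all }t\in(0,1),$$
*and put $r(0)=0$, $r(1)=1$. Then $h_{r,X}$ is the support function of a convex body $\mathrm{D}_r(X)$, and*
$$\delta_H\big(\mathrm{D}_{r_n}(X_1,\dots,X_n),\,\mathrm{D}_r(X)\big)\to0\qquad\text{almost surely.}$$

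**Proof:** As a pointwise limit on $[0,1]$, the function $r$ is again a weight generating function of slope at most $L$.

For $k\in\mathbb{N}$ define a rounding map by $\varphi_k(x)=\lfloor kx\rfloor/k$, taken coordinatewise, if $\|x\|\le k$, and by $\varphi_k(x)=0$ otherwise. Its range $F_k$ is finite, and
$$\varepsilon_k:=E\|X-\varphi_k(X)\|\le\frac{\sqrt d}{k}+E\big[\|X\|\,1_{\{\|X\|>k\}}\big]\longrightarrow0\qquad(k\to\infty).$$
By Kolmogorov's law, applied countably many times, there is an event of probability one on which, for all $k$ and all $B\subset F_k$,
$$\begin{aligned}
\varepsilon_{k,n}&:=\frac1n\sum_{i=1}^n\|X_i-\varphi_k(X_i)\|\;\longrightarrow\;\varepsilon_k,\\
q_{k,n}(B)&:=\frac1n\sum_{i=1}^n1_{\{\varphi_k(X_i)\in B\}}\;\longrightarrow\;q_k(B):=P(\varphi_k(X)\in B)
\end{aligned}\tag{5}$$
as $n\to\infty$.

Fix an outcome in this event, and let $X_n^*$ be drawn with equal probabilities from the observed points $X_1,\dots,X_n$. By (4), $h_n:=h_{r_n,X_n^*}$ is the support function of $\mathrm{D}_{r_n}(X_1,\dots,X_n)$. We go from $h_n$ to $h_{r,X}$ by way of $h_{r_n,\varphi_k(X_n^*)}$ and $h_{r,\varphi_k(X)}$. Proposition 1 bounds the first and the last step, and Proposition 2 the middle one:
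$$\|h_n-h_{r,X}\|_S\le L\,\varepsilon_{k,n}+\operatorname{diam}(F_k)\max_{B\subset F_k}\big|r_n(q_{k,n}(B))-r(q_k(B))\big|+L\,\varepsilon_k . \tag{6}$$
For fixed $k$ the maximum has finitely many terms. Each of them is at most
$$L\,|q_{k,n}(B)-q_k(B)|+|r_n(q_k(B))-r(q_k(B))| ,$$
which tends to zero. Hence $\limsup_n\|h_n-h_{r,X}\|_S\le2L\varepsilon_k$ for every $k$, and so $\|h_n-h_{r,X}\|_S\to0$.

By homogeneity, $h_{r,X}$ is the pointwise limit on $\mathbb{R}^d$ of the sublinear functions $h_n$. It is therefore sublinear, and so it is the support function of a convex body $\mathrm{D}_r(X)$. The Hausdorff distance in the theorem equals $\|h_n-h_{r,X}\|_S$. □

Two extensions can be read off from the proof. For related results, see Dyckerhoff (2016) on uniformity in the trimming parameter and Aaronson et al. (1996) on L-statistics of ergodic data.

**Corollary 1** (Uniformity in the weights). *Let $X,X_1,X_2,\dots$ be as in Theorem 2, and let $1\le L<\infty$. With the supremum taken over all convex weight generating functions $r$ of slope at most $L$,*
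$$\sup_r\,\delta_H\big(\mathrm{D}_r(X_1,\dots,X_n),\mathrm{D}_r(X)\big)\to0\qquad\text{almost surely.}$$

**Proof:** Take $r_n=r$ in (6). The maximum is then at most $L\max_{B\subset F_k}|q_{k,n}(B)-q_k(B)|$. Neither the resulting bound nor the event in (5) depends on $r$. □

**Corollary 2** (Dependent data). *Theorem 2 and Corollary 1 remain true if the $X_i$, each distributed as $X$, are only pairwise independent, or if they form a stationary ergodic sequence.*

**Proof:** Independence was used only for (5). In both cases, $\frac1n\sum_{i=1}^n f(X_i)\to Ef(X)$ almost surely for every real Borel function $f$ with $E|f(X)|<\infty$. This is the theorem of Etemadi (1981) in the first case and Birkhoff's ergodic theorem in the second. □

**Example 1.** *For $0<\alpha\le1$, the zonoid regions are generated by $r(t)=\max(t-1+\alpha,0)/\alpha$, and the continuous $\mathrm{ECH}^*$ regions of Dyckerhoff and Mosler by $r(t)=t^{1/\alpha}$. Both functions are convex with slope at most $1/\alpha$. For an independent sample from a distribution with finite first moment, both families therefore converge almost surely, uniformly in $\alpha\in[\alpha_0,1]$ for every $\alpha_0\in(0,1]$.*

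**Example 2.** *The expected convex hull region of integer order $\ell\ge1$ has, for $n\ge\ell$, the increasing weights $\binom{j-1}{\ell-1}/\binom n\ell$. They are generated by the piecewise linear convex function with*
$$r_n(j/n)=\binom j\ell\Big/\binom n\ell=\prod_{i=0}^{\ell-1}\frac{j-i}{n-i},\qquad j=0,\dots,n.$$
*Its largest slope is $n\binom{n-1}{\ell-1}/\binom n\ell=\ell$, and $r_n(t)\to t^\ell$. Thus the conditions of Theorem 2 on the weights are met, here by functions that depend on $n$.*

## 5 Conclusions

The strong law for weighted-mean trimmed regions has been derived, under its original assumptions, from the scalar strong law and the single inequality (6). Each assumption has a visible role. The finite first moment makes the rounding error small, and the bound on the slopes carries this over to the regions. Convergence of the weight generating functions is needed at only finitely many points for each rounding. Their convexity serves only to make (1) a support function.

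The method depends on the slope bound. It does not cover geometrically trimmed regions, whose slopes grow with $n$ and which also lie outside the theorem of Dyckerhoff and Mosler.
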